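# The Limits of Decontamination in Huber's ε-Contamination Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gao and Ren developed a general theory of Huber's $\epsilon$-contamination model for losses equivalent to total variation, and asked about other losses. We study how many outliers can be tolerated for all bounded losses at once. Equivalently, we ask when a contaminated sample can be turned into one that is close in total variation to a clean sample.

For $\beta$-Hölder densities on $[0,1]$ bounded away from zero, the smallest possible error has exact order $1\wedge n\epsilon\wedge\sqrt n\,\epsilon^{2\beta/(2\beta+1)}$. When $\beta>1/2$, the threshold is therefore $n^{1/2-1/(4\beta)}$ outliers, polynomially fewer than under $\ell_1$ or pointwise loss. If the threshold is exceeded by a diverging factor, some zero-one losses have minimax risk tending to zero with $n$ clean observations, and to one with any fixed multiple of $n$ contaminated observations.

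For contaminated white noise with a $\beta$-Hölder drift, the threshold is $\sqrt{n/\log n}$ when $\beta\ge1$ and $1$ when $\beta\le1/2$. In between, it is $n^{1-1/(2\beta)}$ up to a factor of $\log n$.

## 1 Introduction

In Huber's model [12], one observes $n$ independent draws from
$$P_{\epsilon,f,Q}=(1-\epsilon)P_f+\epsilon Q,$$
where $f$ is the parameter and $Q$ is arbitrary. Chen, Gao and Ren [8] constructed a general robust estimator for losses equivalent to total variation. For a $\beta$-Hölder density under $\ell_1$ loss, they showed that the clean rate survives $n\epsilon\asymp n^{(\beta+1)/(2\beta+1)}$ outliers. They also treated a white noise model under the supremum norm, and left open the construction of estimators for other losses.

The strongest possible answer would be a procedure that turns the contaminated sample into a clean one. Every estimator, test and confidence set designed for clean data would then become robust. We determine how far this is possible in the two nonparametric models of [8], by studying the deficiency
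$$\delta(n,\epsilon)=\inf_K\sup_{f,Q}\mathsf{TV}\big(KP_{\epsilon,f,Q}^n,\;P_f^n\big).\tag{1}$$
The infimum is over Markov kernels. Up to a factor of two, (1) is the largest increase in minimax risk that contamination can cause under a loss with values in $[0,1]$.

Our main result is that, for Hölder densities bounded away from zero,
$$\delta(n,\epsilon)\asymp 1\wedge n\epsilon\wedge\sqrt n\,\epsilon^{\frac{2\beta}{2\beta+1}}.\tag{2}$$
The white noise model behaves differently. In the table, the middle column gives the known number of outliers that preserves the rate for one loss. The last column gives our threshold for $\delta(n,\epsilon)\to0$.

| Model | One loss | All bounded losses |
|---|---|---|
| Density bounded below, $\beta>1/2$ | $n^{\frac{\beta+1}{2\beta+1}}$ ($\ell_1$ [8]), $n^{\frac{\beta}{2\beta+1}}$ (pointwise [14]) | $n^{\frac12-\frac1{4\beta}}$ |
| White noise, $\beta\ge1$ | $\sqrt{n\log n}$ (supremum [8]) | $\sqrt{n/\log n}$ |
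| White noise, $1/2<\beta<1$ | $\sqrt{n\log n}$ (supremum [8]) | between $n^{1-\frac1{2\beta}}$ and $n^{1-\frac1{2\beta}}\log n$ |
| Either model, $\beta\le1/2$ | as above | $1$ |

For Lipschitz densities, the three numbers in the first row are $n^{2/3}$, $n^{1/3}$ and $n^{1/4}$.

The standard lower bound in Huber's model is the modulus of continuity [7], which uses two parameters that contamination makes identical. It does not detect the threshold in (2); see Remark 3.1. We show instead that a kernel which hides outliers at every single location must also erase a weak signal spread over all locations.

Several lines of work are related. In regular parametric models, the critical level $\epsilon\asymp n^{-1/2}$ is classical [18]. Deficiencies between clean nonparametric experiments were studied by Nussbaum [16], Carter [6], Low and Zhou [15], and Ray and Schmidt-Hieber [17]. Closest in purpose are the sampling correctors of Canonne, Gouleakis and Rubinfeld [4]. Their output follows some nearby distribution in the class, whereas (1) asks for $n$ draws from the true one. Closest in method is sample amplification [2], which turns a clean sample into a larger clean sample. We know of no earlier determination of (1) in a nonparametric model.

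Section 2 relates (1) to minimax risks. Sections 3 and 4 treat density estimation and white noise. Section 5 discusses what remains open, and Section 6 contains the proofs.

We use the following notation. Write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $[n]=\{1,\dots,n\}$. The total variation distance is $\mathsf{TV}(P,P')=\sup_B|P(B)-P'(B)|$; applied to random variables, it refers to their laws. The Euclidean and $L_2$ norms are both $\|\cdot\|$, and the operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the function class but not on $n$, $\epsilon$ or $k$.

## 2 Decontamination

Fix $\beta,M>0$ and $b\in(0,1)$, and let $r=\lceil\beta\rceil-1$. For functions on $[0,1]$, we use the classical Hölder norm
$$\|f\|_\beta=\max_{0\le j\le r}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{\beta-r}}$$
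in place of the wavelet version in [8]. We consider two models.

- **Density model.** The law $P_f$ has density $f$ on $[0,1]$, where $\|f-1\|_\beta\le M$ and $f\ge b$.
- **White noise model.** The law $P_f$ is that of the path $dY_t=f(t)\,dt+dW_t$ on $[0,1]$, where $\|f\|_\beta\le M$. As in [8], we observe $n$ paths, and an outlier is an arbitrary continuous path.

In the second model, let $\varphi_1,\dots,\varphi_d$ be orthonormal functions of bounded variation. Every continuous path has coefficients $\int\varphi_j\,dY$. Conversely, a vector $x\in\mathbb R^d$ can be *lifted* to the path $dW+\sum_j(x_j-\int\varphi_j\,dW)\varphi_j\,dt$, using a fresh Brownian motion $W$. Lifting maps $N(\theta,I_d)$ to $P_{\sum_j\theta_j\varphi_j}$.

For a loss $L(f,a)\in[0,1]$ with a finite action set, define
$$\mathcal R(n,\epsilon,L)=\inf_{\hat a}\sup_{f,Q}\mathbb E_{\epsilon,f,Q}L(f,\hat a),$$
where randomized rules are allowed. Contamination neighborhoods are nested, so $\mathcal R$ and $\delta$ are nondecreasing in $\epsilon$. We need Le Cam's randomization criterion.

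**Theorem 2.1** (Le Cam [13]; see also [20, Chapter 6]). *Let $(P_i)_{i\in I}$ and $(P_i')_{i\in I}$ be dominated families on Polish spaces. Then $\inf_K\sup_i\mathsf{TV}(KP_i,P_i')$ is the supremum of the Bayes risk under $(P_i)$ minus the Bayes risk under $(P_i')$. The supremum is over finitely supported priors, finite action sets and losses with values in $[0,1]$.*

In our problem the index is $(f,Q)$, but the loss may depend only on $f$. This restriction costs at most a factor of two.

**Theorem 2.2.** *In both models,*
$$\tfrac12\delta(n,\epsilon)\le\sup_L\{\mathcal R(n,\epsilon,L)-\mathcal R(n,0,L)\}\le\delta(n,\epsilon).$$

## 3 Density Estimation

Divide $[0,1]$ into $k$ equal bins. For $x$ in bin $j$, put $t=kx-j+1$ and
$$\tau(x)=e_j\otimes(1,t,\dots,t^r),$$
where $e_j$ is the $j$th unit vector. The statistic $T=\sum_i\tau(X_i)$ records the count and the first $r$ power sums in each bin.

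Our kernel draws a new sample from the conditional law of $n$ uniform variables given that their statistic equals $T$. Resampling given an exactly or approximately sufficient statistic is classical, and appears in [2, 6]. With $k=\lceil\epsilon^{-2/(2\beta+1)}\rceil$, the better of this kernel and the identity is optimal up to a constant.

**Theorem 3.1.** *In the density model, (2) holds uniformly over $n\ge1$ and $\epsilon\in(0,1]$. In particular, $\delta(n,\epsilon_n)\to0$ if and only if $n\epsilon_n=o(m_n)$, where*
$$m_n=1\vee n^{\frac12-\frac1{4\beta}}.$$

Beyond the threshold, a constant factor in the sample size does not repair the damage.

**Theorem 3.2.** *In the density model, suppose $n\epsilon_n/m_n\to\infty$, and fix an integer $A\ge1$. There are losses $L_n$ with values in $\{0,1\}$ and finite action sets such that*
$$\mathcal R(n,0,L_n)\to0\qquad\text{and}\qquad\mathcal R(An,\epsilon_n,L_n)\to1.$$

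**Remark 3.1.** The modulus of continuity uses pairs with $\mathsf{TV}(P_f,P_g)\le\epsilon/(1-\epsilon)$. The Hölder interpolation inequality $\|f-g\|_\infty\lesssim\|f-g\|_1^{\beta/(\beta+1)}$ gives $\chi^2(P_f,P_g)\lesssim\epsilon^{(2\beta+1)/(\beta+1)}$ for such pairs. When $n\epsilon=o(n^{\beta/(2\beta+1)})$, they are indistinguishable even from clean data, so they reveal no cost of contamination. Theorem 3.2 applies polynomially below this level.

**Remark 3.2.** For $\beta>1/2$, Nussbaum [16] showed that a clean sample and the observation $dY=\sqrt f\,dt+(4n)^{-1/2}dW$ can be simulated from each other with vanishing total variation error. By Theorem 3.1, this Gaussian observation can be simulated from a contaminated sample exactly when $n\epsilon=o(n^{1/2-1/(4\beta)})$.

## 4 The White Noise Model

Take an orthonormal basis of the piecewise polynomials of degree $r$ on $k$ equal bins. Let $d=(r+1)k$, and let $X_i\in\mathbb R^d$ be the coefficient vector of the $i$th path.

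Draw independent $W_i\sim N(0,I_d)$ and put $U_i=X_i+W_i$. For a large constant $C_0$, call $G\subset[n]$ *regular* if
$$\Big\|\sum_{i\in S}U_i\Big\|\le g(|S|)\quad\text{for all }S\subset G,\qquad g(q)=C_0\big(\sqrt{qd}+q\sqrt{\log n}\big).$$
This is a form of resilience [19]. Choose a largest regular set $\hat G$ and compute
$$F=\sum_{i\in\hat G}U_i-\sum_{i=1}^nW_i.\tag{3}$$
Finally, draw $n$ standard Gaussian vectors conditioned to have sum $F$, and lift them to paths.

The noise $W_i$ is the familiar device of splitting a Gaussian observation into two independent copies $X_i\pm W_i$. One copy selects the points, and the other smooths the error of that selection.

**Theorem 4.1.** *In the white noise model, for all $n\ge2$, $k\ge1$ and $\epsilon\in(0,1]$,*
$$\delta(n,\epsilon)\lesssim\sqrt n\,k^{-\beta}+\sqrt{\epsilon k}+\epsilon\sqrt{n\log n}+n^{-1}.$$

**Theorem 4.2.** *In the white noise model, the following statements hold.*

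1. *If $\beta\ge1$, then $\delta(n,\epsilon_n)\to0$ if and only if $n\epsilon_n=o(\sqrt{n/\log n})$.*
2. *If $1/2<\beta<1$, then $\delta(n,\epsilon_n)\to0$ if $n\epsilon_n=o(n^{1-1/(2\beta)})$, and only if $n\epsilon_n=o(n^{1-1/(2\beta)}\log n)$.*
3. *If $\beta\le1/2$, then $\delta(n,\epsilon_n)\to0$ if and only if $n\epsilon_n\to0$.*

Thus the two models tolerate polynomially different numbers of outliers for every $\beta>1/2$. Also, no finite smoothness attains the parametric threshold $\sqrt n$.

For the lower bounds, we first show that a successful kernel must nearly preserve the sum of the observations. We then place outliers that leave a trace in this sum. Part 1 uses a cluster in a hidden direction, as in robust mean testing [5, 9]. Parts 2 and 3 use an inner product statistic, as in the tracing attack of [10]. Part 2 also uses Poisson moment matching, an idea from [21, 22].

## 5 Discussion

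Theorem 3.1 gives the exact range in which every bounded-loss procedure for the density model can be made robust at no asymptotic cost. Outside that range, such a guarantee must restrict the loss. The losses in our lower bounds come from Theorem 2.1 and depend on $n$. We do not claim that they are norms.

We have not closed the logarithmic gap in part 2 of Theorem 4.2. Our kernels use an upper bound on $\epsilon$ to choose $k$, and we have not considered their computational cost.

## 6 Proofs

Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. The functions $\psi_j(x)=\sqrt k\,\psi(kx-j+1)$, $j\in[k]$, are orthonormal, and
$$\Big\|\sum_ju_j\psi_j\Big\|_\beta\le Ck^{\beta+1/2}\qquad\text{for }u\in\{\pm1\}^k.\tag{4}$$

### 6.1 Proofs in Section 2

**Proof of Theorem 2.2.** For the upper bound, apply a clean decision rule to the output of a kernel.

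For the lower bound, let $\mu$ be Lebesgue measure in the density model and Wiener measure in the white noise model. We first show that restricting to $Q\ll\mu$ does not change (1). For each $\zeta>0$, there is a kernel $S$ on single observations with $SQ\ll\mu$ for all $Q$ and $\sup_f\mathsf{TV}(SP_f,P_f)\le\zeta$:

- For densities, move the observation to a uniform point of its bin in a fine partition.
- For white noise, take the coefficients on a fine piecewise polynomial space, add Gaussian noise of sufficiently small variance, and lift.

Applying $S$ to each observation first extends a guarantee for $Q\ll\mu$ to all $Q$, at a cost of $n\zeta$.

The restricted family is dominated. Fix $\gamma<\delta(n,\epsilon)$. Theorem 2.1 gives finitely many pairs $(f_i,Q_i)$, a prior and a loss $L_0(i,a)$ for which the contaminated Bayes risk exceeds the clean one by more than $\gamma$. The function class is convex and has more than one element, so an arbitrarily small perturbation makes the $f_i$ distinct and preserves this inequality.

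Let $\rho_i$ be the risk at $i$ of a clean Bayes rule. Put $L(f_i,a)=(1+L_0(i,a)-\rho_i)/2$, and $L=0$ at all other parameters. That rule shows $\mathcal R(n,0,L)\le1/2$. The prior shows $\mathcal R(n,\epsilon,L)\ge(1+\gamma)/2$. ∎

### 6.2 Proofs in Section 3

The first two lemmas bound the effect of one outlier on $T$.

**Lemma 6.1.** *Let $r\ge1$ and $\phi(t)=(t,\dots,t^r)$. Let $t_1,t_2,\dots$ be i.i.d. on $[0,1]$ with density at least $b/(1+M)$, and put $S_\ell=\sum_{i\le\ell}\phi(t_i)$. Then $\mathsf{TV}(S_\ell+v,S_\ell)\le C/\sqrt{\ell+1}$ for all $\ell\ge0$ and $\|v\|\le\sqrt r$.*

**Proof.** The map $(t_1,\dots,t_r)\mapsto\sum_i\phi(t_i)$ has a nonzero Vandermonde Jacobian at distinct points. By the inverse function theorem, the law of $S_r$ dominates $p\nu$, where $p>0$ and $\nu$ is a probability density with a smooth, compactly supported square root. Both depend only on $r,b,M$.

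Consequently, $S_\ell$ is a sum of $D\sim\mathrm{Bin}(\lfloor\ell/r\rfloor,p)$ independent variables with density $\nu$, plus a remainder independent of them given $D$. Given $D\ge1$, shift each of these variables by $v/D$. The squared Hellinger distance between the two product laws is at most $CD\|v/D\|^2\le C'/D$. Hence
$$\mathsf{TV}(S_\ell+v,S_\ell)\le C\,\mathbb E(D+1)^{-1/2}.$$
The result follows from $\mathbb E(D+1)^{-1}\le r/(p(\ell+1))$. ∎

**Lemma 6.2.** *Let $T_N$ be the statistic of $N\ge1$ clean observations. For every $x\in[0,1]$,*
$$\mathsf{TV}(T_{N-1}+\tau(x),T_N)\le C\sqrt{k/N}.$$

**Proof.** Suppose $x$ lies in bin $j$, which has probability $p_j\ge b/k$. Let $N_j$ be its count, and take expectations under the clean law. The two count vectors have likelihood ratio $N_j/(Np_j)$, so their distance is at most $(Np_j)^{-1/2}$.

Given the counts, the bins are independent, and only bin $j$ has different laws. There is no difference when $r=0$. Otherwise, condition on its last point and apply Lemma 6.1 to bound the distance by $C/\sqrt{N_j}$. The average of this bound under the law of $T_{N-1}+\tau(x)$ is
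$$C\,\mathbb E\sqrt{N_j}/(Np_j)\le C(Np_j)^{-1/2}.\qquad∎$$

The next lemma is the main step of the lower bound. It follows conditional expectations of scores through a kernel, as is done for information-constrained inference in [1, 3]. Let $Q_j^\pm$ have density $q_j^\pm=2(\psi_j)_\pm/\|\psi_j\|_1$, and put $f_u=1+\epsilon\sum_ju_j\psi_j$. Let $\mathcal I$ consist of the following pairs $(f,Q)$:
$$(1,P_1),\qquad(1,Q_j^\pm)\ \ (j\in[k]),\qquad(f_u,P_{f_u})\ \ (u\in\{\pm1\}^k).$$

**Lemma 6.3.** *For each $A\ge1$, there are $s_0,c_0>0$ depending only on $A$ and $\psi$ with the following property. If $1\le k\le n\le N\le An$ and $0<s=\epsilon\sqrt{nk}\le s_0$, then every kernel satisfies*
$$\Delta:=\max_{(f,Q)\in\mathcal I}\mathsf{TV}(KP_{\epsilon,f,Q}^N,P_f^n)\ge c_0s.$$

**Proof.** For small $s_0$, every $f_u$ is a density. Let $X_1,\dots,X_N$ be independent and uniform, and let $Y$ be the output of $K$. If $\int g=0$ and $N\|g\|^2\le1$, orthogonality gives
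$$\mathbb E\Big[\prod_i(1+g(X_i))-1-\sum_ig(X_i)\Big]^2=(1+\|g\|^2)^N-1-N\|g\|^2\le(N\|g\|^2)^2.\tag{5}$$
Every observation law in $\mathcal I$ has a density $1+g$ with $N\|g\|^2\le Cs^2$. The likelihood ratio of the output is the conditional expectation of the likelihood ratio of the input. For any two such laws, it follows that
$$2\,\mathsf{TV}(KP_{1+g}^N,KP_{1+g'}^N)=\mathbb E\Big|\mathbb E\Big[\sum_i(g-g')(X_i)\,\Big|\,Y\Big]\Big|+O(s^2).\tag{6}$$

Put $z_j=\mathbb E[N^{-1/2}\sum_i\psi_j(X_i)\mid Y]$. Jensen's inequality gives $\mathbb Ez_j^4\le3+Ck/N\le C'$.

The outputs under $(1,Q_j^+)$ and $(1,Q_j^-)$ are within $2\Delta$ of each other. Their input densities differ by $2\epsilon\sqrt k\,\psi_j/\|\psi\|_1$. Thus (6) gives $\mathbb E|z_j|\le Cw$, where $w=\Delta/s+s$. By Hölder's inequality,
$$\mathbb Ez_j^2\le(\mathbb E|z_j|)^{2/3}(\mathbb Ez_j^4)^{1/3}\le Cw^{2/3}.$$
Apply (6) again, and average over uniform $u$:
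$$\mathbb E_u\mathsf{TV}(KP_{f_u}^N,KP_1^N)\le\epsilon\sqrt N\Big(\sum_j\mathbb Ez_j^2\Big)^{1/2}+Cs^2\le Csw^{1/3}+Cs^2.\tag{7}$$

On the other hand, $\sum_{i\le n}(f_u-1)(X_i)$ has second moment $s^2$ and fourth moment at most $Cs^4$. Its mean absolute value is therefore at least $cs$. By (5) with $n$ in place of $N$,
$$\mathsf{TV}(P_{f_u}^n,P_1^n)\ge cs-Cs^2.$$
The left side of (7) is thus at least $cs-Cs^2-2\Delta$. Dividing by $s$ gives $c\le C(w+w^{1/3})$, so $w\ge c_1$ for a constant $c_1>0$. Taking $s_0\le c_1/2$ yields $\Delta\ge c_1s/2$. ∎

**Proof of Theorem 3.1.** *Upper bound.* The identity kernel gives $\delta\le1\wedge n\epsilon$.

Since $f\ge b$, the function $\log f$ has bounded Hölder norm. Taylor expansion gives a piecewise polynomial $p$ of degree $r$ with $\|\log f-p\|_\infty\le Ck^{-\beta}$. The density $\tilde f=e^p/\int e^p$ has Hellinger distance at most $Ck^{-\beta}$ from $f$. Hence $\mathsf{TV}(P_f^n,P_{\tilde f}^n)\le C\sqrt n\,k^{-\beta}$.

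The density of $P_{\tilde f}^n$ is a function of $T$, so our kernel leaves this law unchanged. Its error on clean data is therefore at most $2C\sqrt n\,k^{-\beta}$.

Now condition on the outliers, and let $q$ be their number. If $q\le n/2$, replace them by clean points one at a time. By Lemma 6.2, this changes the law of $T$ by at most $Cq\sqrt{k/n}$. The same bound is trivial for $q>n/2$. Averaging gives
$$\delta(n,\epsilon)\lesssim\sqrt n\,k^{-\beta}+\epsilon\sqrt{nk},$$
and we take $k=\lceil\epsilon^{-2/(2\beta+1)}\rceil$.

*Lower bound.* For a small constant $\kappa\in(0,1]$, take
$$k=n\wedge\lfloor\epsilon^{-2/(2\beta+1)}\rfloor,\qquad\epsilon'=\kappa\epsilon\wedge\frac{s_0}{\sqrt{nk}}.$$
Then $\epsilon'k^{\beta+1/2}\le\kappa$. By (4), the densities $f_u$ built with $\epsilon'$ belong to the class. Lemma 6.3 with $N=n$ gives
$$\delta(n,\epsilon)\ge\delta(n,\epsilon')\ge c_0\epsilon'\sqrt{nk}\gtrsim1\wedge n\epsilon\wedge\sqrt n\,\epsilon^{2\beta/(2\beta+1)}.\qquad∎$$

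**Proof of Theorem 3.2.** We amplify a constant gap by taking a vote over independent subproblems. A similar device is used for product models in [2].

Fix an integer $R$ and write $\epsilon=\epsilon_n$. Let $s_0,c_0$ be the constants of Lemma 6.3 for the ratio $8A$. Put
$$n_0=\Big\lfloor\frac n{2R}\Big\rfloor,\quad N_0=8An_0,\quad k=n_0\wedge\lfloor\epsilon^{-2/(2\beta+1)}\rfloor,\quad\epsilon'=\frac{s_0}{\sqrt{n_0k}}.$$
The hypothesis implies $\epsilon'/\epsilon\to0$, and hence $\epsilon'k^{\beta+1/2}\to0$.

Let $\gamma=c_0s_0/2$, which does not depend on $R$. Lemma 6.3 and Theorem 2.1 give a prior $\pi$ on $\mathcal I$ and a loss $L_0\in[0,1]$ with the following property. If $\rho$ is the Bayes risk from $n_0$ clean observations, then the Bayes risk from $N_0$ observations contaminated at level $\epsilon'$ is at least $\rho+\gamma$.

Draw $i_1,\dots,i_R$ independently from $\pi$. Divide $[0,1]$ into $R$ equal blocks. On block $t$, place a rescaled copy of the pair $i_t$, with mass $1/R$ for both $f$ and $Q$. The resulting density satisfies $\|f-1\|_\beta\le CR^\beta\epsilon'k^{\beta+1/2}$, so it belongs to the class for large $n$. Define
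$$L(i,a)=\mathbb I\Big\{\frac1R\sum_tL_0(i_t,a_t)>\rho+\frac\gamma2\Big\}.$$

The block counts are independent of $i$. With probability $1-o(1)$, a sample of size $n$ has at least $n_0$ points in every block, and a sample of size $An$ has at most $N_0$ points in every block.

With clean data, apply the Bayes rule in each block. By Chebyshev's inequality, the average risk under $L$ is at most $1/(R\gamma^2)+o(1)$.

With contaminated data, supply extra observations so that each block has exactly $N_0$. Let $\rho_t$ be the smallest posterior expected loss in block $t$. The $\rho_t$ are i.i.d. with mean at least $\rho+\gamma$. Given the data and the action, the losses $L_0(i_t,a_t)$ are independent with means at least $\rho_t$. Two applications of Chebyshev's inequality show that every rule has average risk at least $1-8/(R\gamma^2)-o(1)$.

Given $\eta>0$, take $R$ and then $n$ large, so that the two average risks are below $\eta^2$ and above $1-\eta$, respectively. Perturb the densities to make them distinct, as in the proof of Theorem 2.2. Set the loss to zero outside the support of the prior, and wherever the clean rule has risk above $\eta$. The latter set has prior mass at most $\eta$. Therefore
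$$\mathcal R(n,0,L)\le\eta,\qquad\mathcal R(An,\epsilon,L)\ge1-2\eta.$$
Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

### 6.3 Proofs in Section 4

**Proof of Theorem 4.1.** Let $\theta$ be the coefficient vector of $f$, so that $\|\theta\|\le M$. Replacing $f$ by its projection changes $P_f^n$ by at most $C\sqrt n\,k^{-\beta}$. By sufficiency of the sum, it remains to compare the law of $F$ in (3) with $N(n\theta,nI_d)$.

Generate the data from clean vectors $X_i^\circ\sim N(\theta,I_d)$ by replacing those in a random set $B$, where $|B|\sim\mathrm{Bin}(n,\epsilon)$. Put $U_i^\circ=X_i^\circ+W_i$. For a fixed set $S$ of size $q\ge1$, Gaussian concentration gives
$$\Big\|\sum_{i\in S}U_i^\circ\Big\|\le qM+\sqrt{2q}\big(\sqrt d+\sqrt{6q\log n}\big)\le g(q)$$
with probability at least $1-n^{-3q}$. These bounds hold for all $S$ with probability at least $1-1/n$.

On that event, $B^c$ is regular, so $|\hat G^c|\le|B|$. The vector
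$$e=F-\sum_iX_i^\circ=\sum_{i\in\hat G\cap B}U_i-\sum_{i\in B\cup\hat G^c}U_i^\circ$$
then satisfies $\|e\|\le2g(2|B|)$.

Condition on $B$, on $(U_i)_{i\notin B}$ and on $(X_i,X_i^\circ,W_i)_{i\in B}$. This fixes $e$, while $\sum_iX_i^\circ$ is Gaussian with covariance $\frac12(n-|B|)I_d$. The total variation bound for a Gaussian shift gives
$$\mathsf{TV}\Big(F,\sum_iX_i^\circ\Big)\le\frac1n+\mathbb P(|B|>n/2)+\frac{C\,\mathbb Eg(2|B|)}{\sqrt n}\lesssim\frac1n+\sqrt{\epsilon d}+\epsilon\sqrt{n\log n}.\qquad∎$$

For the lower bounds, fix $s>0$ and let $k=k_n$. Write
$$h_u=su/\sqrt k\quad(u\in\{\pm1\}^k),\qquad\Lambda_h(y)=e^{\langle h,y\rangle-\|h\|^2/2}.$$

**Lemma 6.4.** *Let $(T,Y)$ be a sequence of pairs of random vectors in $\mathbb R^k$, with $T\sim N(0,I_k)$ under $\mathbb P$. Suppose that the law of $Y$ under $\Lambda_h(T)\,d\mathbb P$ is within $o(1)$ of $N(h,I_k)$ in total variation, uniformly over $h\in\{0\}\cup\{h_u\}$. Then $D=(Y-T)/\sqrt k$ satisfies $\|D\|\to0$ in $\mathbb P$-probability.*

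**Proof.** Fix any sequence $u=u_n$ and write $\Lambda=\Lambda_{h_u}$. For fixed $a>0$, apply the hypothesis at $h_u$ to $\Lambda\wedge a$, and at $0$ to $(\Lambda\wedge a)^2$. Expanding the square gives
$$\mathbb E[\Lambda(T)-\Lambda(Y)\wedge a]^2=\mathbb E[\Lambda(T)-\Lambda(T)\wedge a]^2+o(1).$$
The variable $\Lambda(T)$ has a fixed lognormal law, and $\mathbb P(\Lambda(Y)>a)\le1/a+o(1)$. Letting $a\to\infty$ shows that $\Lambda(Y)-\Lambda(T)\to0$ in probability.

Taking logarithms gives $\langle u,D\rangle\to0$ in probability. This holds for every sequence $u_n$, and hence for an independent uniform $u$. The Paley–Zygmund inequality gives $\mathbb P_u(|\langle u,D\rangle|\ge\|D\|/2)\ge3/16$, which proves the claim. ∎

We also use two standard bounds [11]. For an $n\times k$ standard Gaussian matrix $X$ with $k\le n$,
$$\mathbb E\|X\|_{\rm op}^2\lesssim n,\qquad\mathbb E\|X^TX-nI\|_{\rm op}^2\lesssim nk.\tag{8}$$

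**Proof of Theorem 4.2.** The sufficient conditions in parts 1 and 2 both imply $\epsilon n^{1/(2\beta)}\to0$ and $\epsilon\sqrt{n\log n}\to0$. Apply Theorem 4.1 with $n^{1/(2\beta)}\ll k\ll1/\epsilon$. In part 3, use $\delta\le n\epsilon$.

For necessity, suppose that $\delta\to0$ while the stated condition fails. Pass to a subsequence on which $n\epsilon$ is at least a constant times the stated level. By monotonicity, we may decrease $\epsilon$ to the values chosen below, in which $\eta\in(0,1]$ is a small constant.

Take $k=n\wedge\lfloor n^{1/(2\beta)}\rfloor$. By (4), for a small fixed $s$, the functions with $\psi_j$-coefficients $h_u/\sqrt n$ belong to the class. Given $X_1,\dots,X_n\in\mathbb R^k$, lift them to paths and apply a kernel with error $o(1)$. Let $Y$ be $n^{-1/2}$ times the sum of the output coefficient vectors. Then
$$\mathsf{TV}\big(Y,N(\sqrt n\,\theta,I_k)\big)=o(1),\tag{9}$$
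uniformly over $\theta\in\{0\}\cup\{h_u/\sqrt n\}$ and all $\epsilon$-contaminations of $N(\theta,I_k)$.

Let $\mathbb P_0$ denote the clean law at $\theta=0$. With $T=n^{-1/2}\sum_iX_i$, Lemma 6.4 gives $\|D\|\to0$ in $\mathbb P_0$-probability. We treat the three parts in order of difficulty.

**Part 3: a single outlier.** Here $k=n$. Take $\epsilon=\eta/n$, $\theta=0$, and $Q$ the point mass at a random $x\sim N(0,I_n)$. By (9), $\mathbb P(\langle x,Y\rangle\ge0)\to1/2$.

Given no outliers, $x$ is independent of $Y$, so this probability is at least $1/2$. Given exactly one outlier, the sample has law $\mathbb P_0$, and $x=X_I$ for an independent uniform index $I$. In that case $\langle X_I,T\rangle/\sqrt n$ converges in law to $N(1,1)$. Moreover,
$$\mathbb E[\langle X_I,D\rangle^2\mid X,Y]\le\|X\|_{\rm op}^2\|D\|^2/n=o_P(1).$$
Writing $\Phi$ for the standard normal distribution function, we obtain
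$$\liminf\mathbb P(\langle x,Y\rangle\ge0)\ge e^{-\eta}\big(\tfrac12+\eta\Phi(1)\big).$$
This exceeds $1/2$ for small $\eta$, a contradiction.

**Part 1: a hidden cluster.** Put $t^2=\frac12\log k$ and $\epsilon=\eta/(t\sqrt n)$. Take $\theta=0$, draw $v$ uniformly from $\{\pm1\}^k$, and let $Q=N(\mu_v,I_k)$ with $\mu_v=tv/\sqrt k$. The likelihood ratio of the sample with respect to $\mathbb P_0$ is
$$\Gamma_v=\prod_i\big(1-\epsilon+\epsilon\Lambda_{\mu_v}(X_i)\big).$$
Define $\bar\Gamma=\mathbb E_v\Gamma_v$ and $H=\mathbb E_v[\Gamma_v(vv^T-I)]$. We claim that
$$\mathbb E_0\bar\Gamma^2+\mathbb E_0\|H\|_{\rm op}^2=O(1).\tag{10}$$

Let $v'$ be an independent copy of $v$, and put $\rho=\langle v,v'\rangle/k$. Then
$$\mathbb E_0\Gamma_v\Gamma_{v'}=G(\rho):=\big(1+\epsilon^2(e^{t^2\rho}-1)\big)^n.$$
The power series of $G$ has nonnegative coefficients. Since $n\epsilon^2\le1$ for large $n$, we have $G(t^{-2})\le e^2$ and $G(1)\le e^{\sqrt k}$. Hoeffding's inequality gives $\mathbb P(|\rho|>t^{-2})\le2e^{-k/(2t^4)}$. Hence $\mathbb E_0\bar\Gamma^2=\mathbb EG(\rho)=O(1)$.

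To bound $H$, separate the term $\gamma_v=\frac\epsilon2\sum_i(\langle\mu_v,X_i\rangle^2-t^2)$. The matrix $H_1=\mathbb E_v[\gamma_v(vv^T-I)]$ is $\epsilon t^2/k$ times the off-diagonal part of $X^TX$. By (8),
$$\mathbb E_0\|H_1\|_{\rm op}^2\lesssim n\epsilon^2t^4/k\to0.$$
Gaussian moments give $\mathbb E_0\Gamma_v\gamma_{v'}=\mathbb E_0\gamma_v\gamma_{v'}=n\epsilon^2t^4\rho^2/2$. Therefore
$$\mathbb E_0\|H-H_1\|_{\rm F}^2=\mathbb E\Big[\Big(G(\rho)-\tfrac12n\epsilon^2t^4\rho^2\Big)(k^2\rho^2-k)\Big].$$

Expand the first factor in powers of $\rho$. The constant term and the odd terms contribute zero. The coefficient of $\rho^2$ is $\binom n2\epsilon^4t^4\le\eta^4/2$, and $\mathbb E\rho^4\le3/k^2$, so this term contributes $O(1)$.

The terms of degree at least four have total absolute value at most $e^2t^8\rho^4$ when $|\rho|\le t^{-2}$, and at most $e^{\sqrt k}$ otherwise. Since $\mathbb E\rho^6\le15/k^3$, they contribute at most
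$$Ct^8/k+4k^2e^{\sqrt k-k/(2t^4)}=o(1).$$
This proves (10).

Under the joint law of $v$, the contaminated sample and $Y$, we now have
$$\mathbb E[1\wedge\langle v,D\rangle^2]\le\mathbb E_0\big[(1\wedge\|D\|^2)(\bar\Gamma+\|H\|_{\rm op})\big]\to0,$$
by (10) and the Cauchy–Schwarz inequality. Thus $\langle v,Y\rangle/\sqrt k=\langle v,T\rangle/\sqrt k+o_P(1)$.

Given the number $q$ of outliers, $\langle v,T\rangle/\sqrt k$ has law $N(tq/\sqrt n,1)$, and $tq/\sqrt n\to\eta$ in probability. So $\langle v,Y\rangle/\sqrt k$ converges in law to $N(\eta,1)$, contradicting (9).

**Part 2: many atoms.** Here $\sqrt n\ll k\ll n$, with polynomial gaps. Put
$$m=n\epsilon=\eta(n/k)\log n,\qquad\ell=\lceil\log n\rceil.$$
Then $m$ grows polynomially and $m^2=o(n)$. We give each atom of $Q$ a sign that is correlated with being observed once, but has mean zero given that the atom is observed between $2$ and $\ell+1$ times.

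*Step 1: the masses and signs.* Let $z_0=1/2$ and $z_i=i^2$ for $i\in[\ell]$. Put $y_i=z_i/(8\ell)$ and $a_i=\prod_{j\ne i}z_j/(z_j-z_i)$. Lagrange interpolation at zero gives
$$\sum_{i=0}^\ell a_iy_i^p=\mathbb I\{p=0\},\qquad0\le p\le\ell.$$
The product formula gives $1\le a_0\le C$ and, for $i\ge1$,
$$|a_i|=\frac2{2i^2-1}\cdot\frac{(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le\frac2{i^2}\,e^{-i^2/(2\ell)}.$$
Hence $\sum_i|a_i|e^{y_i}\asymp1$ and $Z:=\sum_i|a_i|e^{y_i}/y_i\asymp\ell$.

Let $(\lambda,\sigma)$ equal $(y_i,\operatorname{sign}a_i)$ with probability $|a_i|e^{y_i}/(Zy_i)$. Given this pair, let $N\sim\mathrm{Poisson}(\lambda)$. Then $\mathbb E\lambda\asymp1/\ell$, and
$$\mathbb E[\sigma\mathbb I\{N=1\}]=1/Z,\qquad\mathbb E[\sigma\mathbb I\{N=p\}]=0\quad(2\le p\le\ell+1).\tag{11}$$
Since $\lambda\le\ell/8$, we also have $\mathbb P(N\ge\ell)\le(e/8)^\ell\le1/n$.

*Step 2: the contamination.* Let $J=\lfloor m/(2\mathbb E\lambda)\rfloor$, so that $J\asymp m\ell=o(n)$. Draw $J$ independent copies $(\lambda_j,\sigma_j,N_j)$ and independent vectors $x_j\sim N(0,I_k)$. Form a sample from $N_j$ copies of $\theta+x_j$ for each $j$, together with $n-\sum_jN_j$ fresh $N(\theta,I_k)$ points, in random order. On the negligible event $\sum_jN_j>n$, use $n$ fresh points instead.

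Write $\Omega=(\lambda_j,\sigma_j,x_j)_{j\le J}$. By Chebyshev's inequality, $\sum_j\lambda_j\le m$ with probability $1-o(1)$. Given such an $\Omega$, Poisson approximation of the binomial puts this sample within $m^2/n$ in total variation of an i.i.d. sample from an $\epsilon$-contamination of $N(\theta,I_k)$. That contamination has an atom of mass $\lambda_j/n$ at each $\theta+x_j$. By (9),
$$\mathsf{TV}\big((\Omega,Y),\ \mathrm{law}(\Omega)\otimes N(\sqrt n\,\theta,I_k)\big)=o(1).\tag{12}$$

Let $n'$ be the number of distinct observations. Redefine $T$ as their sum divided by $\sqrt{n'}$. The law of the pattern of ties does not depend on $\theta$. Given that pattern, the distinct observations are i.i.d. $N(\theta,I_k)$. Thus $T\sim N(0,I_k)$ at $\theta=0$, and the likelihood ratio at $\theta=h_u/\sqrt n$ is $\Lambda_{\sqrt{n'/n}\,h_u}(T)$.

Since $n'/n\to1$ in probability, this ratio differs from $\Lambda_{h_u}(T)$ by $o(1)$ in $L_1$, uniformly in $u$. Lemma 6.4 gives $\|Y-T\|=o_P(\sqrt k)$ at $\theta=0$. We work at $\theta=0$ from now on.

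*Step 3: the atoms observed once.* Put $\xi_j=\langle x_j,Y\rangle/\sqrt k$ and $J_1=\#\{j:N_j=1\}=O_P(m)$. There are $n_1=n-O_P(m)$ observations that occur exactly once. Their sum is $\sqrt{n'}\,T$ minus a vector of norm $O_P(\sqrt{mk})$. Since $\langle T,Y\rangle/k\to1$ in probability, the average of $\langle X_i,Y\rangle/\sqrt k$ over these observations is $(1+o_P(1))\sqrt{k/n}$. By (8), the average of its square is $O_P(1)$.

Given the counts, the sample and $Y$, the atoms with $N_j=1$ form a uniformly random subset of size $J_1$ of these $n_1$ observations. The mean and variance of sampling without replacement give
$$\sum_{j:N_j=1}\xi_j=(1+o_P(1))J_1\sqrt{k/n}+O_P(\sqrt m).\tag{13}$$

*Step 4: the contradiction.* Let $V=J^{-1/2}\sum_j\sigma_j\xi_j$. By (12), $V$ converges in law to $N(0,1)$, and both $J^{-1}\sum_j\xi_j^2$ and $\|Y\|^2/k$ tend to one in probability.

Let $\mathcal G$ be generated by the counts, the labeled atoms with $N_j\ge1$, the sample and $Y$. Given $\mathcal G$, the signs are independent, and $\sigma_j$ has the law of $\sigma$ given $N=N_j$. The unseen atoms remain independent standard Gaussian vectors, independent of the signs. Hence
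$$\operatorname{Var}(V\mid\mathcal G)\le J^{-1}\sum_{j:N_j\ge1}\xi_j^2+\|Y\|^2/k.$$
The event $E\in\mathcal G$ on which this variance is at most $3$ has probability tending to one.

With probability at least $1-J/n$, all counts are at most $\ell+1$. By (11), only the atoms with $N_j=1$ then contribute to $\mathbb E[V\mid\mathcal G]$. Their signs have conditional mean $\alpha=1/(Z\,\mathbb P(N=1))\le1$. Since $\mathbb EJ_1\ge J/Z\to\infty$, we have $\alpha J_1=(1+o_P(1))J/Z$. Using (13) and $m=o(J)$, we obtain
$$\mathbb E[V\mid\mathcal G]=b_n+o_P(1),\qquad b_n=\frac1Z\sqrt{\frac{Jk}n}\asymp\sqrt{\frac{mk}{n\ell}}\asymp\sqrt\eta.$$

Pass to a subsequence on which $b_n\to b_*>0$. The variables $(V-\mathbb E[V\mid\mathcal G])\mathbb I_E$ have mean zero and second moment at most $3$, so they are uniformly integrable. Yet they converge in law to $N(-b_*,1)$, whose mean is not zero. This contradiction completes the proof. ∎
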